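# THE MINIMAL OBSERVABILITY RANK OF CONSTANT-INPUT TRANSIENTS IN A MICHAELIS–MENTEN BIOREACTOR

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how little the substrate concentration can reveal about a bioreactor containing $n$ distinct species with known Michaelis–Menten kinetics and constant yields. For constant inputs and every non-equilibrium initial state, the rank $d$ of the observability Gramian satisfies $d(d+1)(d+2)/6\ge n$. Explicit examples show that this bound is exact for every $n$, every constant dilution rate and every positive constant inlet concentration. The inequality also holds for analytic periodic inputs if the output is not constant, and for all locally bounded measurable inputs if the output is not monotone.

**Keywords:** observability, chemostat, batch culture, dead-beat observers.

## 1. Introduction

An observer can reconstruct only the part of the state that affects the output. This paper measures that part for the chemostat with $n$ species and one substrate (see [13]):

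$$\begin{aligned}
\dot x_i&=(\mu_i(s)-D(t)-b_i)x_i,\qquad \mu_i(s)=\frac{a_is}{k_i+s},\qquad i=1,\dots,n,\\
\dot s&=D(t)(s_{in}(t)-s)-\sum_{i=1}^n\mu_i(s)x_i .
\end{aligned}\tag{1.1}$$

The biomass concentrations $x\in\Omega=(0,+\infty)^n$ are unknown and the substrate concentration $s>0$ is measured. The inputs are the dilution rate $D$ and the inlet concentration $s_{in}$, which are non-negative, measurable and locally bounded. The constants $a_i,k_i>0$ and the mortality rates $b_i\ge0$ are known, and constant yields have been absorbed into the $x_i$. We call the species *distinct* if the triples $(a_i,b_i,k_i)$ are pairwise different.

State estimation for bioreactors is treated in [2,4,6]. More recent work includes finite-time observers for reaction systems under excitation assumptions [11] and observers for a batch reactor with one microbial reaction [12]. The limitations of aggregate data for mixed cultures are discussed in [1].

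The closest work is that of Karafyllis and Jiang [9], whose dead-beat observer inverts an $n\times n$ Gramian $Q$. They prove that $Q$ is always invertible for a batch culture ($D\equiv0$) of two distinct Michaelis–Menten species [9, Theorem 3.5], and that a coexistence equilibrium destroys strong observability [9, Proposition 3.3]. They propose $n\ge3$ and periodic inputs for further study. For batch cultures with $n\ge3$, their theorem implies $\operatorname{rank}Q\ge2$. We know of no earlier general lower bound that grows with $n$.

For distinct species, and with $d=\operatorname{rank}Q$, we prove the following:

- For any input, $n\le\binom{d+2}{3}$ if the output is not monotone on the observation interval (Theorem 3.1).
- The same bound holds for constant inputs and non-equilibrium states, and for analytic periodic inputs and non-constant outputs (Theorem 3.4).
- For every constant input with $s_{in}>0$, the bound is exact. The smallest rank at a non-equilibrium state is therefore $(6n)^{1/3}+O(1)$ (Theorem 3.6).
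- For batch cultures without mortality, the exact bound is $n\le\binom{d+1}{2}$ (Theorems 3.4 and 3.6).
- Along a constant-input transient, $n$ resident species can hide at most $\binom{n+2}{3}-n$ other Michaelis–Menten species, and this number is attained (Corollary 3.9).

The main idea is to regard the kinetic parameters as eigenvalues of a rectangular linear pencil. Counting such eigenvalues by a binomial coefficient is classical. It goes back to Heine; see Borcea, Shapiro and Shapiro [3]. The new steps are the reduction to this count, the proof that a curve of eigenvalues forces a Riccati law on the output, and the realization of the full count by positive solutions of (1.1).

**Notations**

* $\mathbb P^m$ is complex projective space, and $\mathbb P(V)$ is the space of lines $[z]$ in a complex vector space $V$.
* The transpose of a vector $\eta$ is $\eta'$.
* The *uptake* of species $i$ along a solution is the function $t\mapsto\mu_i(s(t))x_i(t)$.

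Solutions of (1.1) starting in $\Omega\times(0,+\infty)$ remain there for all $t\ge0$, and $s$ is locally Lipschitz.

## 2. Review of Known Results

Fix an input, an initial state $(x_0,s_0)$ and a time $r>0$. The Gramian of [9,10] is

$$Q=\int_0^r\phi(t)\phi'(t)\,dt,\qquad \phi_i(t)=\int_0^t\mu_i(s(\tau))\Phi_i(\tau)\,d\tau,\tag{2.1}$$

where $\Phi_i(t)=\exp\left(\int_0^t(\mu_i(s)-D-b_i)\,d\tau\right)$.

**Definition 2.1:** *The observability rank of the solution on $[0,r]$ is $d=\operatorname{rank}Q$.*

By [10, Proposition 2.3], strong observability in time $r$ is equivalent to $d=n$ for all inputs and initial states. The following elementary variant explains the smaller values of $d$.

**Lemma 2.2:** *The uptakes span a space of dimension $d$ on $[0,r]$. For $\xi\in\Omega$, the states $(\xi,s_0)$ and $(x_0,s_0)$ give the same output on $[0,r]$ if and only if $\xi-x_0\in\ker Q$. These vectors $\xi$ form a convex set of dimension $n-d$.*

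**Proof:** By (2.1), $\eta\in\ker Q$ if and only if $\sum_i\eta_i\mu_i(s)\Phi_i\equiv0$ on $[0,r]$. Since $x_i=x_{i,0}\Phi_i$, the first assertion follows. The state $(\xi,s_0)$ gives the output $s$ exactly when $(\xi_1\Phi_1,\dots,\xi_n\Phi_n,s)$ solves (1.1). This means that $\sum_i(\xi_i-x_{i,0})\mu_i(s)\Phi_i\equiv0$. ◁

We also need a standard counting result.

**Lemma 2.3:** *Let $Z\subseteq\mathbb P^m\times\mathbb P^{d-1}$ be the common zero set of a family of bilinear forms. Then $Z$ has at most $\binom{d+m-1}{m}$ isolated points. Every other point of $Z$ lies on an irreducible projective curve contained in $Z$.*

**Proof:** The Segre embedding identifies $Z$ with the intersection of a linear subspace and an irreducible variety of degree $\binom{d+m-1}{m}$ [8, Lecture 18]. The number of irreducible components of an intersection is at most the product of the degrees [5, Example 12.3.1]. A component of positive dimension can be cut down to a curve by hyperplanes through any given one of its points. ◁

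## 3. The Observability Rank of the Chemostat

Associate with species $i$ the point

$$\pi_i=(k_i,c_i,e_i):=(k_i,\ a_i-b_i,\ -b_ik_i).\tag{3.1}$$

Distinct species give distinct points. We use the following hypothesis.

**(H)** *The species are distinct, and $\pi_1,\dots,\pi_n$ lie in an affine subspace of dimension $m\in\{1,2,3\}$.*

For distinct species, (H) always holds with $m=3$. It holds with $m=2$ if all $b_i$ are equal or all $k_i$ are equal.

### 3.A. Arbitrary inputs

**Theorem 3.1:** *Assume (H). Consider any input and any solution of (1.1) whose output is not constant on $[0,r]$. If $n>\binom{d+m-1}{m}$, then there is a real polynomial $G$ of degree at most two such that:*

*(i) for almost every $t\in[0,r]$, either $\dot s(t)=0$ or $j\dot s(t)=G(s(t))$ for some integer $j=j(t)\ge1$;*

*(ii) $G(-k_i)=-a_ik_i$ for at least one index $i$.*

*Moreover, $s$ is then monotone on $[0,r]$. Hence every output that is not monotone on $[0,r]$ satisfies*

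$$n\le\binom{d+m-1}{m}.\tag{3.2}$$

**Remark 3.2:** For $n=2$ and $d=1$, the Riccati equation is equation (3.26) of [9]. Theorem 3.1 shows that, for every $n$, a non-constant output can violate (3.2) only by following an equation of this type.

**Proof:** We will repeatedly use the fact that the derivative of a Lipschitz function vanishes almost everywhere on each of its level sets.

<u>Step 1: Reduction to an algebraic curve.</u> Put

$$z_i(t)=\frac{x_i(t)}{s(t)+k_i}\exp\left(\int_0^tD(\tau)\,d\tau\right),$$

and let $V$ be the complex span of these Lipschitz functions on $[0,r]$. The uptake of species $i$ is $a_iz_i$ times a positive function independent of $i$. Thus $\dim V=d$ by Lemma 2.2. Also, (1.1) gives

$$\frac{d}{dt}\big((s+k_i)z_i\big)=(c_is+e_i)z_i.$$

Let $\Lambda\cong\mathbb P^m$ be a linear subspace of $\mathbb P^3$ containing all the points $[1:\pi_i]$. Let $Z$ consist of the pairs $([h:k:c:e],[z])\in\Lambda\times\mathbb P(V)$ for which

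$$(hs(t)+k)z(t)-(hs_0+k)z(0)=\int_0^t(cs+e)z\,d\tau\quad\text{for all }t\in[0,r].\tag{3.3}$$

These equations are bilinear, and $Z$ contains the $n$ different points $\zeta_i=([1:\pi_i],[z_i])$. By Lemma 2.3, some $\zeta_i$ lies on an irreducible projective curve $C\subseteq Z$. Fix this $i$.

Let $C^0$ be the part of $C$ where $h\ne0$. It contains $\zeta_i$ and omits only finitely many points of $C$. With the normalization $h=1$, the coordinates $k,c,e$ and the function

$$g=e-ck$$

are regular on $C^0$.

<u>Step 2: A growth estimate.</u> We show that there is a constant $K$ such that

$$|c|+|e|\le K(1+|k|),\qquad |g|\le K(1+|k|)^2\qquad\text{on }C^0.\tag{3.4}$$

The set $F$ on which $\dot s$ exists and is non-zero has positive measure. Write $\|z\|=\int_F|z|\,dt$ and $V_0=\{z\in V:\|z\|=0\}$.

The seminorms $\|\dot z\|$ and $\|\frac{d}{dt}(sz)\|$ vanish on $V_0$. Since $V$ is finite-dimensional, both are at most $K_1\|z\|$ for some constant $K_1$.

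Each level set of $s$ meets $F$ in a null set. Hence $\|(cs+e)z\|>0$ whenever $(c,e)\ne(0,0)$ and $z\notin V_0$. By compactness of the unit spheres of $\mathbb C^2$ and $V/V_0$, there is $\varepsilon>0$ such that $\|(cs+e)z\|\ge\varepsilon(|c|+|e|)\|z\|$. On $C^0$, differentiation of (3.3) now gives

$$\varepsilon(|c|+|e|)\|z\|\le\left\|\tfrac{d}{dt}(sz)+k\dot z\right\|\le K_1(1+|k|)\|z\|.$$

Since $z_i\notin V_0$, only finitely many points of $C$ have $z\in V_0$. The first inequality in (3.4) holds away from these points, and hence on all of $C^0$ by continuity. It implies the second.

Suppose that $k$ were constant on $C^0$. Then $c$ and $e$ would be bounded rational functions on $C$, hence constant. Uniqueness for the scalar linear equation (3.3) would give $[z]=[z_i]$, so $C^0$ would be a single point.

Therefore $k$ is not constant. It follows that, outside a finite set $E\subset\mathbb C$ of values, the map $k:C^0\to\mathbb C$ is an unramified holomorphic covering with a finite, positive number of sheets.

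<u>Step 3: An integrality relation.</u> We claim that, for almost every $t$ with $-s(t)\notin E$, every point $\zeta\in C^0$ with $k(\zeta)=-s(t)$ satisfies

$$g(\zeta)=j\,\dot s(t)\quad\text{for some integer }j=j(t,\zeta)\ge1.\tag{3.5}$$

Cover $\mathbb C\setminus E$ by countably many discs over which each sheet has a holomorphic parametrization $k\mapsto(c(k),e(k),z(\cdot,k))$ with $z(\cdot,k)\in V\setminus\{0\}$. It suffices to treat one disc $\Delta$ and one sheet.

Put $w(t,k)=(s(t)+k)z(t,k)$. By (3.3), the function $w$ and all its derivatives with respect to $k$ are continuously differentiable in $(t,k)$, and

$$\partial_tw=(c(k)s(t)+e(k))\,z(t,k).\tag{3.6}$$

For non-real $k$, we can substitute $z=w/(s+k)$ in (3.6). Then $w(\cdot,k)$ is a non-trivial solution of a scalar linear equation with continuous coefficient, so it never vanishes. Consequently, for every $t$, the holomorphic function $w(t,\cdot)$ is not identically zero.

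Let $S_j$ be the set of times at which $-s(t)\in\Delta$ and $w(t,\cdot)$ has a zero of order exactly $j$ at $-s(t)$. The sets $S_j$, $j\ge1$, cover all times with $-s(t)\in\Delta$.

Fix $j$ and put $W=\partial_k^{j-1}w$. The locally Lipschitz function $t\mapsto W(t,-s(t))$ vanishes on $S_j$. Hence, for almost every $t\in S_j$,

$$\partial_tW=\dot s(t)\,\partial_kW\quad\text{at }(t,-s(t)).$$

At such a time, $z(t,k)=A(k+s(t))^{j-1}+O((k+s(t))^j)$ with $A\ne0$. Thus $\partial_kW=j!\,A$, while (3.6) gives $\partial_tW=(j-1)!\,A\,g(\zeta)$. This proves (3.5).

<u>Step 4: Summation over the sheets.</u> For $k\notin E$, let $H(k)$ be the sum of the values of $g$ at the points of $C^0$ above $k$. This function is holomorphic. By (3.4), its singularities are removable and it grows at most quadratically. Hence $H$ is a polynomial of degree at most two.

Let $S$ be the set of times with $-s(t)\notin E$ at which (3.5) holds on every sheet. The range of $s$ is a non-degenerate interval, and $s$ maps null sets to null sets. Therefore $s(S)$ is uncountable.

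For $t\in S$ and $\zeta$ above $-s(t)$, summation of (3.5) over the sheets shows that $g(\zeta)=\rho H(k(\zeta))$ for some positive rational $\rho$. One value of $\rho$ must occur at infinitely many points. Since $C$ is irreducible, $g=\rho H(k)$ on all of $C^0$ for that value.

Set $G(\sigma)=\rho H(-\sigma)$, so that $g=G(-k)$ on $C^0$. By (3.5), $G(s(t))=j\dot s(t)$ on $S$, which also shows that $G$ is real. Since $\dot s=0$ almost everywhere on $\{t:-s(t)\in E\}$, we obtain (i). Evaluation at $\zeta_i$ gives $G(-k_i)=e_i-c_ik_i=-a_ik_i$, which is (ii).

Finally, (i) implies $|\frac{d}{dt}G(s)|\le L|G(s)|$ almost everywhere, for some constant $L$. By Gronwall's inequality, $G(s(t))$ is either identically zero or never zero. Thus $\dot s$ does not change sign, and $s$ is monotone. ◁

**Example 3.3:** The exception in Theorem 3.1 does occur. Choose different numbers $k_1,\dots,k_n>0$, and put $a_i=1+k_i$ and $b_i=0$. Direct substitution shows that

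$$s(t)=\frac{e^t}{1+e^t},\qquad x_i(t)=\frac1{\mu_i(s(t))}$$

solves (1.1) for the bounded analytic inputs $D\equiv1$ and $s_{in}(t)=n+2s(t)-s(t)^2$. Every uptake equals $1$, so $d=1$ for all $n$ and $r$. Here $\dot s=s(1-s)$. ◁

### 3.B. Constant and periodic inputs

**Theorem 3.4:** *Assume (H). Suppose that $D$ and $s_{in}$ are constant or, more generally, real analytic on $\mathbb R$ with a common period $T>0$. If the output is not constant, then $d$ is independent of $r>0$ and (3.2) holds. For constant inputs, the output is constant only if the initial state is an equilibrium.*

**Remark 3.5:** For $n=2$ and $D\equiv0$, this recovers Theorem 3.5 of [9]. It also gives a converse to Proposition 3.3 of [9] for constant inputs: with two distinct species, the coexistence equilibria are the only states that the output fails to determine.

**Proof:** The solution is real analytic. Hence $d$ does not depend on $r$, and a non-constant output is non-constant on every interval. Also, $0<s(t)\le\max(s_0,\sup s_{in})$.

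Suppose that the output is not constant and that (3.2) fails. In Theorem 3.1(i), some integer $j$ occurs on a set of positive measure. By analyticity, with $f=G/j$,

$$\dot s=f(s)\ \text{ for all }t\ge0,\qquad f(-k_i)<0\ \text{ for some }i.\tag{3.7}$$

Thus $s$ is strictly monotone and converges to a zero $s^*\ge0$ of $f$.

<u>Case 1:</u> $\deg f\le1$. Convergence forces $f(\sigma)=-\beta(\sigma-s^*)$ with $\beta>0$. Then $f(-k_i)>0$, contrary to (3.7).

<u>Case 2:</u> $\deg f=2$. Both zeros of $f$ are real. Let $\bar D$ be the mean of $D$, and let $J$ be the open interval between $s_0$ and $s^*$. On $J$ define

$$X_l(\sigma)=x_{l,0}\exp\left(\int_{s_0}^{\sigma}\frac{\mu_l(v)-b_l-\bar D}{f(v)}\,dv\right),\tag{3.8}$$

$$R(\sigma)=f(\sigma)-D(0)(s_{in}(0)-\sigma)+\sum_{l=1}^n\mu_l(\sigma)X_l(\sigma).$$

For every integer $N\ge1$ we have $x_l(NT)=X_l(s(NT))$, and hence $R(s(NT))=0$.

We claim that $R\equiv0$ on $J$. For constant inputs this is immediate, because $T$ is arbitrary. In general, the integrands in (3.8) are rational with real poles. By partial fractions, $R$ is obtained from the variable $1/|\sigma-s^*|$ by finitely many arithmetic operations, real exponentials and real logarithms. By Hardy's theorem [7, Chapter III], such a function is either identically zero or free of zeros for all large values of its variable. Since $s(NT)\to s^*$, the first alternative holds. Analyticity then proves the claim.

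The functions $X_l$, and with them the identity $R=0$, extend holomorphically to the upper half-plane. Along a vertical ray starting in $J$, the integrands in (3.8) are $O(|v|^{-2})$. Hence all the functions $\mu_lX_l$ are bounded on that ray. The identity $R=0$ then gives $f(\sigma)=O(|\sigma|)$ on the ray, which contradicts $\deg f=2$. This proves (3.2).

For the last assertion, suppose that the inputs and the output are constant. Then $x_l=x_{l,0}e^{\lambda_lt}$ with real $\lambda_l$, and $\sum_l\mu_l(s_0)x_l$ is constant. Two differentiations give $\sum_l\lambda_l^2\mu_l(s_0)x_l=0$, so every $\lambda_l$ is zero. ◁

### 3.C. Cultures of minimal rank

**Theorem 3.6:** *Let $D\ge0$ and $s_{in}>0$ be constants, and let $d,n$ be integers with $1\le d\le n\le\binom{d+2}{3}$. There are $n$ distinct species and a non-equilibrium state in $\Omega\times(0,s_{in})$ whose observability rank is $d$ for every $r>0$. If $D=0$ and $n\le\binom{d+1}{2}$, all mortality rates can be taken to be zero.*

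**Remark 3.7:** Fix any such input. By Theorems 3.4 and 3.6, the minimum rank over all sets of $n$ distinct species and all non-equilibrium states is exactly

$$d_{\min}(n)=\min\left\{d:\ \frac{d(d+1)(d+2)}6\ge n\right\}=(6n)^{1/3}+O(1).$$

For batch cultures without mortality, the minimum is $\lceil(\sqrt{8n+1}-1)/2\rceil$.

**Proof:** After rescaling concentrations and time, we may assume that $s_{in}=2$ and $D\in\{0,1\}$.

The construction rests on one identity. Let $\lambda,\nu,q$ be integers with $\lambda+2\nu\ne0$, and suppose that

$$k=\frac{\lambda+2\nu+2q}{\lambda+2\nu}>0.$$

For $X(s)=|1-s|^\lambda s^\nu(s+k)^q$, with $s>0$ and $s\ne1$, we have

$$\frac{s(s-1)}{s+1}\,\frac{d}{ds}\ln X+\nu=\frac{s\,[(\lambda+2\nu)(s+k)+q(s-1)]}{(s+1)(s+k)}=\frac{(\lambda+2\nu+q)\,s}{s+k}.\tag{3.9}$$

Let $I$ be the set of triples $\alpha=(p,j,q)$ of non-negative integers with $p+j+q\le d-1$. It has $\binom{d+2}{3}$ elements. In each case below we assign a species to every $\alpha\in I$, with $k_\alpha=1$ when $q=0$. It follows that

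$$P_\alpha(s)=|1-s|^ps^j(s+k_\alpha)^{q-1}(s+1)$$

is a polynomial of degree $p+j+q\le d-1$ on each of the intervals $(0,1)$ and $(1,2)$. We write $Y=D(2-s)-\dot s$ for the total uptake required by (1.1).

<u>Case 1:</u> $D=0$. Let $s$ solve $\dot s=s(s-1)/(s+1)$ with $s_0\in(0,1)$. It remains in $(0,1)$. Put

$$a_\alpha=p+2j+q+1,\qquad b_\alpha=j,\qquad k_\alpha=\frac{p+2j+2q+1}{p+2j+1},$$

$$X_\alpha=(1-s)^{p+1}s^j(s+k_\alpha)^q,\qquad \omega=\frac{s(1-s)}{s+1}.$$

Identity (3.9) with $(\lambda,\nu)=(p+1,j)$ gives

$$\dot X_\alpha=(\mu_\alpha(s)-D-b_\alpha)X_\alpha,\qquad \mu_\alpha(s)X_\alpha=a_\alpha\,\omega\,P_\alpha(s).\tag{3.10}$$

A telescoping sum gives

$$\frac Y\omega=1=\sum_{p=0}^{d-2}2^{-p-1}P_{(p,0,1)}+2^{1-d}P_{(d-1,0,0)}.\tag{3.11}$$

<u>Case 2:</u> $D=1$. Let $s$ solve $\dot s=-s(s-1)/(s+1)$ with $s_0\in(1,2)$. It remains in $(1,2)$. Put

$$a_\alpha=2d-p-2j-q,\qquad b_\alpha=d-1-j,\qquad k_\alpha=\frac{2d-p-2j-2q}{2d-p-2j},$$

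$$X_\alpha=(s-1)^ps^{j-d}(s+k_\alpha)^q,\qquad\omega=\frac{s^{1-d}}{s+1}.$$

Since $p+2j+2q\le2d-2$, we have $a_\alpha,k_\alpha>0$ and $b_\alpha\ge0$. Identity (3.9) with $(\lambda,\nu)=(p,j-d)$ again gives (3.10). Now $Y=2/(s+1)$, so

$$\frac Y\omega=2s^{d-1}=2\sum_{p=0}^{d-1}\binom{d-1}{p}P_{(p,0,0)}.\tag{3.12}$$

The rest of the proof is common to both cases. If two indices gave the same species, their functions $X_\alpha$ would be proportional by (3.10). These are rational functions of $s$, and their orders at $1$, $0$ and $\infty$ determine $(p,j,q)$. Hence the species are distinct.

Let $B$ be the set of the $d$ indices that occur in (3.11), respectively (3.12). The corresponding polynomials vanish at $s=1$ to the orders $0,\dots,d-1$. They therefore form a basis of the polynomials of degree less than $d$, and $Y/\omega$ has positive coordinates in this basis.

Choose a set $M$ of $n$ indices with $B\subseteq M\subseteq I$. For small $\varepsilon>0$, the polynomial $Y/\omega-\varepsilon\sum_{\alpha\in M\setminus B}P_\alpha$ still has positive coordinates. Thus

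$$Y=\omega\sum_{\alpha\in M}\theta_\alpha P_\alpha\qquad\text{with all }\theta_\alpha>0.$$

By (3.10), the functions $x_\alpha=\theta_\alpha X_\alpha/a_\alpha$, $\alpha\in M$, together with $s$, form a positive solution of (1.1). Its output is strictly decreasing. Its uptakes $\theta_\alpha\omega P_\alpha(s)$ therefore span a space of dimension exactly $d$ on every interval, and Lemma 2.2 gives the rank.

In Case 1, the $\binom{d+1}{2}$ indices with $j=0$ include $B$ and have $b_\alpha=0$. Choosing $M$ among them proves the last assertion. ◁

**Example 3.8:** For $D=0$ and $d=2$, the four triples $(a,b,k)$ are

$$(1,0,1),\qquad(2,0,1),\qquad(3,1,1),\qquad(2,0,3).$$

Let $\dot s=-s(1-s)/(1+s)$ with $s_0\in(0,1)$. Take any positive $\eta_1,\dots,\eta_4$ with $\eta_1+2\eta_2+2\eta_4=1$ and $2\eta_2=3\eta_3+2\eta_4$. Then

$$x=\big(\eta_1(1-s),\ \eta_2(1-s)^2,\ \eta_3s(1-s),\ \eta_4(1-s)(s+3)\big)$$

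solves (1.1) with output $s$. Different members of this two-parameter family have different limits $(\eta_1,\eta_2,0,3\eta_4)$. Hence no observer driven by $s$ converges for all initial states, even asymptotically. ◁

### 3.D. Hidden contaminants

Consider a solution of (1.1) with $n$ distinct resident species. Call a further Michaelis–Menten species, different from the residents, *hidden* if the system with all $n+1$ species has a positive solution with the same input and output.

**Corollary 3.9:** *For a constant input and a non-equilibrium solution, at most $\binom{n+2}{3}-n$ species are hidden. For every $n$ and every constant input with $s_{in}>0$, this number is attained for suitable residents and a suitable non-equilibrium state.*

**Proof:** Let $U$ be the span of the residents' uptakes. Along the given output, the uptake of any further species is determined up to a positive factor. If that species is hidden, subtraction of the two substrate equations shows that its uptake belongs to $U$.

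Conversely, suppose that the uptakes of $N$ further species belong to $U$. Add all of them in small positive amounts. A small change in the residents' initial concentrations restores the total uptake, and hence the output. In particular, each such species is hidden. The enlarged solution has rank at most $n$, so Theorem 3.4 gives $n+N\le\binom{n+2}{3}$.

For equality, take $d=n$ and $M=B$ in the proof of Theorem 3.6. Every species indexed by $I\setminus B$ has its uptake in $U$. ◁

## 4. Concluding Remarks

For $n$ distinct Michaelis–Menten species with constant yields, a constant-input transient determines at least $d_{\min}(n)$ independent linear combinations of the initial biomass concentrations. No larger number can be guaranteed. The two-species batch theorem of [9] is the case $d_{\min}(2)=2$. With 220 species the guarantee is ten combinations, and the set of indistinguishable states can have dimension 210.

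These are worst-case statements about exact measurements, and the extremal parameters are specially chosen. We have not estimated the non-zero eigenvalues of $Q$, which govern sensitivity to noise. We have also not determined whether (3.2) can be improved for non-monotone outputs, or for $D>0$ with equal mortality rates.
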